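# Randomized Subspace Descent with Decompositions That Are Stable up to a Few Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized fast subspace descent method (RFASD) of Chen, Hu and Wu needs $O(J\kappa_AC_A\log(1/\epsilon))$ local corrections. Here $J$ is the number of subspaces, $\kappa_A$ is the condition number and $C_A$ is the stability constant of the decomposition. Acceleration replaces $\kappa_AC_A$ by its square root. We show that, under the same hypotheses, $C_A$ can be replaced by the constant $C_{A,r}$ that disregards the $r$ least stable modes, for every $r$. With $\kappa=\max\{1,\kappa_AC_{A,r}\}$, the expected work is $\tilde O(J(r+\sqrt\kappa)(r+\log(1/\epsilon)))$, and $C_A$ enters only through logarithms. The modes are unknown to the method, and the objective need not be quadratic. A second method needs work $\tilde O(J(r+1)\sqrt\kappa)$, even if strong convexity fails on the $r$ modes. Minimized over $r$, this bound is optimal among span methods, up to logarithms, for every sequence of stability constants.

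## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal V}f(x),\qquad \mathcal V=\mathbb R^N=\mathcal V_1+\dots+\mathcal V_J,$$
where $f$ is smooth and convex and the subspaces may overlap. Each $\mathcal V_i$ carries a symmetric positive definite (SPD) operator $A_i$, an inclusion $I_i$ and a restriction $R_i=I_i^\top$. We ask how many *local corrections*
$$s_i(x)=-A_i^{-1}R_i\nabla f(x)$$
are needed to minimize $f$.

Nesterov [16] analyzed randomized descent for coordinate blocks. Chen, Hu and Wu [7] treated general decompositions that are stable in the norm of an SPD matrix $A$:

- **(SD)** Every $w\in\mathcal V$ has a splitting $w=\sum_iw_i$, $w_i\in\mathcal V_i$, with $\sum_i\|w_i\|_{A_i}^2\le C_A\|w\|_A^2$.

Suppose that $f$ is $\mu_A$-strongly convex in the $A$-norm, and let $\bar L$ be the mean of its local Lipschitz constants. Their main theorem says that one step of RFASD multiplies the expected error by at most
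$$1-\frac1{J\kappa_AC_A},\qquad \kappa_A=\bar L/\mu_A .$$

Jiang, Park and Xu [10] extended this theory to composite problems and inexact local solvers. Li and Sun [12] proved a rate of the same order for coordinates visited in a random permutation. Accelerated coordinate descent [2, 17], restarted in the product of the subspaces, lowers the work to $O(J(1+\sqrt{\kappa_AC_A})\log(1/\epsilon))$; see also [9] for linear problems.

All these bounds are governed by the least stable direction. Let $B=\sum_iI_iA_i^{-1}R_i$, let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $BA$, and put
$$C_{A,r}=1/\lambda_{r+1}.$$
The best constant in (SD) is $C_{A,0}$. It can be huge while $C_{A,r}$ is moderate for a small $r$, as happens for multilevel decompositions with jumping coefficients [22].

For *quadratic* objectives, conjugate gradients cope with a few small eigenvalues [3]. If $A$ is available, the corresponding modes can be computed and put into a coarse space [21]. For a nonlinear problem with a *known* small group of bad variables, an accelerated method can be nested inside a cutting plane method, at the product of their costs [8]. Kelner et al. [11] allow unknown directions, but require $f$ to be a sum of non-interacting, well-conditioned parts.

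We assume no such structure or knowledge. Under the hypotheses of [7], for every $r$ and with $\kappa=\max\{1,\kappa_AC_{A,r}\}$, we reach relative error $\epsilon\le1/2$ with expected work
$$\tilde O\Big(J\,\big(r+\sqrt\kappa\big)\big(r+\log\tfrac1\epsilon\big)\Big).\tag{1.1}$$
The hidden factor is polylogarithmic and independent of $\epsilon$. Thus, after an initial phase, each digit costs $\tilde O(J(r+\sqrt\kappa))$. A second method has expected work
$$\tilde O\big(J(r+1)\sqrt\kappa\big),\tag{1.2}$$
where logarithms of the accuracy are hidden too. It needs neither strong convexity on the $r$ modes nor bounded level sets. We know of no earlier bounds of this kind for general nonquadratic objectives.

For $r=0$ both bounds reduce to the accelerated one, up to logarithms. If $r$ and $\kappa$ are bounded, they replace $\sqrt{\kappa_AC_A}$ by a polylogarithmic factor. A change of algorithm is unavoidable. For a quadratic with Hessian $A$ and exact local solves, RFASD satisfies $\mathbb E(x^k-x^*)=(I-BA/J)^k(x^0-x^*)$, so a single unstable mode slows it down.

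The main idea is that a proximal step either halves the gradient or exhibits a direction close to the unstable modes. Such directions are used to enrich the metric, and a determinant bounds their number. The same determinant bounds the extra cost of a proximal step in the enriched metric.

Several ingredients are borrowed. Learning coarse vectors from slow convergence is the principle of adaptive multigrid [5]. Our metric update is a space dilation in the sense of Shor [19], and determinants are standard potentials for quasi-Newton methods [18]. We also use inexact proximal steps [13, 15], linear coupling [1], and the center of gravity method (see [4]). An earlier combination of cutting planes with acceleration is [6].

Section 2 describes the methods and Section 3 proves (1.1) and (1.2). Section 4 gives a nonlinear example and the lower bounds. Section 5 lists what remains open.

## 2. Subspace Descent Methods with Enrichment

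### 2.1. Problem setting

Throughout, $f$ is convex and continuously differentiable, and attains its minimum $f^*$. The *relative error* of $x$ is $(f(x)-f^*)/(f(x^0)-f^*)$. We assume that constants $L_i>0$ are known such that

- **(LS)** $f(x+v_i)\le f(x)+\langle\nabla f(x),v_i\rangle+\frac{L_i}2\|v_i\|_{A_i}^2$ for all $x\in\mathcal V$ and $v_i\in\mathcal V_i$.

This is the form in which [7] uses its local Lipschitz condition. Put
$$\hat L=\Big(\frac1J\sum_i\sqrt{L_i}\Big)^2\le\bar L,\qquad |||w|||^2=\hat L\min_{\sum_iw_i=w}\sum_i\|w_i\|_{A_i}^2 .$$
We replace strong convexity and (SD) by one weaker condition, with a constant $\kappa\ge1$.

- **(SC$_r$)** There is a subspace $U$ with $\dim U\le r$ such that, for all $x,y$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\kappa^{-1}\min_{u\in U}|||x-y-u|||^2 .$$

Let $\kappa_r\in[1,\infty]$ be the least such constant. Then $\kappa_0\ge\kappa_1\ge\dots\ge\kappa_N=1$. The methods are given neither $A$, $U$ nor $r$.

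One local correction counts as one unit of *work*, and one value of $f$ as $J$ units. Computations that do not access $f$ are not counted.

We work in $X=\mathcal V_1\times\dots\times\mathcal V_J$ with the Euclidean norm $|v|^2=\hat L\sum_i\|v_i\|_{A_i}^2$. Matrices on $X$ refer to an orthonormal basis, and $\|g\|_G^2=g^\top Gg$. Set
$$\Pi v=\sum_iv_i,\qquad F(v)=f(x^0+\Pi v).$$
The block gradient $\nabla_iF(v)=-s_i(x^0+\Pi v)/\hat L$ costs one unit. We regard it as a vector of $X$ supported in block $i$.

The function $F$ has block smoothness constants $\ell_i=L_i/\hat L$, and $\sum_i\sqrt{\ell_i}=J$. Let $\ell=\sum_i\ell_i\le J^2$. Since $v+d$ is the convex combination of the points $v+(\ell/\ell_i)d_i$ with weights $\ell_i/\ell$,
$$F(v+d)\le F(v)+\langle\nabla F(v),d\rangle+\tfrac{J^2}2|d|^2 .\tag{2.1}$$
Consequently, if $h=F+q$ is bounded below and $q$ is quadratic with $0\preceq\nabla^2q\preceq cI$, then
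$$|\nabla h(v)|^2\le2(J^2+c)\,(h(v)-h^*),\qquad h^*=\inf h .\tag{2.2}$$
Below, $q$ always denotes an explicitly known convex quadratic.

### 2.2. The smoother and the proximal step

Fix a parameter $\kappa\ge1$ and put $K=64\kappa$. The smoother is accelerated randomized block descent [2, 17] on a well-conditioned auxiliary problem.

**Algorithm 1: Smooth$(h,y)$.** Here $h=F+q$ with $\nabla^2q\preceq2I$.

1. Put $H=h+\frac12|\cdot-y|^2$, $c_i=\ell_i+3$, $\omega=1/\sum_i\sqrt{c_i}$ and $v=z=y$.
2. Let $w=(v+\omega z)/(1+\omega)$. Draw $i$ with probability $\omega\sqrt{c_i}$ and set
$$v\leftarrow w-c_i^{-1}\nabla_iH(w),\qquad z\leftarrow(1-\omega)z+\omega w-c_i^{-1/2}\nabla_iH(w).$$
3. Repeat step 2. After every $J$ repetitions, test whether $|\nabla H(v)|\le|v-y|$. If so, return $p=v$ and $g=\nabla h(v)$.

The next routine takes a symmetric matrix $G\succeq KI$. Write $\det(G/K)=2^m$.

**Algorithm 2: Halve$(h,G,v,\Delta)$.** Here $h=F+q$ with $G^{-1}\preceq\nabla^2q\preceq2I$, and $\Delta>0$ is an upper bound for $h(v)-h^*$.

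1. Put $\tau=K^{-1/2}$, $\sigma^2=\Delta/(8\tau)$ and $\Omega=X$. Let $\nu$ be the Gaussian measure centered at the input $v$ with covariance $\Sigma=\sigma^2G/K$.
2. Repeat $\lfloor22\sqrt K+m\rfloor+1$ times:
   - Let $z$ be the mean of $\nu$ conditioned on $\Omega$, and let $(p,g)=\mathrm{Smooth}(h,(1-\tau)v+\tau z)$.
   - If $h(p)\le h(v)-\tau\Delta/4$, set $v\leftarrow p$ (a *descent*).
   - Otherwise set $\Omega\leftarrow\{w\in\Omega:\langle g,w-z\rangle\le0\}$ (a *cut*).
3. Return $v$.

Now let $\phi=F+q$ with $\nabla^2q\preceq I$, and let $\alpha=\|\nabla\phi(v)\|_G>0$. The **proximal step** for $(\phi,G)$ from $v$ applies Algorithm 2 to
$$h=\phi+\tfrac12\|\cdot-v\|_{G^{-1}}^2$$
successively $\lceil\log_2((J^2+2)\|G\|^2)\rceil$ times. It starts at $v$ and uses $\Delta=\alpha^2/2,\ \alpha^2/4,\dots$. Call the result $v^+$, and let $g^+=\nabla\phi(v^+)$. The step **stalls** if $\|g^+\|_G>\alpha/2$. In that case its **direction** is
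$$d=Gg^+/\|g^+\|_G .$$

### 2.3. Two enrichment schemes

The first scheme dilates the metric along each stalled direction.

**Algorithm 3.** Start with $v^0=0$ and $G=KI$. For $t=0,1,\dots$, unless $\nabla F(v^t)=0$:

1. Obtain $v^{t+1}$ by a proximal step for $(F,G)$ from $v^t$. Put $x^{t+1}=x^0+\Pi v^{t+1}$.
2. If the step stalled, set $G\leftarrow G+dd^\top$.

The second scheme collects stalled directions in a coarse space and runs a cutting plane method there. It uses a bound $\rho\ge|||x^*-x^0|||$ for some minimizer $x^*$, and a tolerance $0<\eta\le\rho^2$.

**Algorithm 4.** Maintain a matrix $W$ with $m$ orthonormal columns and a polytope $\Omega\subset\mathbb R^m$. Initially $m=0$, and $\Omega=\mathbb R^0$ has volume one. Put $\delta=\sqrt\eta/J$ and repeat the following round.

1. Let $a$ be the centroid of $\Omega$, and put $\phi(v)=F(v)+\frac12|W^\top v-a|^2$.
2. Starting at $v=0$, take proximal steps for $(\phi,KI)$ until one stalls or
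$$|\nabla\phi(v)|\,(|v|+2\rho)\le\eta/2 .\tag{2.3}$$
3. If a step stalled, append the normalization of $(I-WW^\top)d$ to $W$, and set $\Omega\leftarrow\Omega\times[-2\rho,2\rho]$.
4. Otherwise record $v$, put $\gamma=a-W^\top v$, and set $\Omega\leftarrow\{b\in\Omega:\langle\gamma,b-a\rangle\le0\}$. If $\gamma=0$ or $\operatorname{vol}\Omega<(\delta/\sqrt m)^m$, return $x^0+\Pi v$ for the recorded $v$ with the least value of $F$.

## 3. Convergence Analysis

We use two classical inequalities.

- **Grünbaum's inequality** (see [14]). For a log-concave probability density, a half-space whose boundary passes through the mean has mass between $1/e$ and $1-1/e$.
- **Šidák's inequality** [20]. For a centered Gaussian vector $\zeta$, vectors $g_j$ and numbers $b_j\ge0$,
$$\mathbb P\big(|\langle g_j,\zeta\rangle|\le b_j\text{ for all }j\big)\ge\prod_j\mathbb P\big(|\langle g_j,\zeta\rangle|\le b_j\big).$$

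### 3.1. Stable decomposition modulo a subspace

Let $\mathcal H=(\ker\Pi)^\perp$. Every gradient of $F$ lies in $\mathcal H$, and $\Pi$ is an isometry from $\mathcal H$ onto $(\mathcal V,|||\cdot|||)$.

**Lemma 3.1.**

(a) If $f$ is $\mu_A$-strongly convex in the $A$-norm, then $\kappa_r\le\max\{1,\hat LC_{A,r}/\mu_A\}$ for $0\le r<N$.

(b) If $\kappa_r\le\kappa$, there is a subspace $\tilde U\subset\mathcal H$ of dimension at most $r$ such that
$$\langle\nabla F(v)-\nabla F(v'),v-v'\rangle\ge\kappa^{-1}|Q(v-v')|^2\quad\text{for all }v,v'\in X.\tag{3.1}$$
Here $Q$ is the orthogonal projector onto $\mathcal H\cap\tilde U^\perp$.

*Proof.* (a) The minimizing splitting of $w$ is $w_i=A_i^{-1}R_iB^{-1}w$, so $|||w|||^2=\hat L(B^{-1}w,w)$. Choose an eigenbasis of $BA$ that is orthogonal for both $A$ and $B^{-1}$, and let $U$ be spanned by its first $r$ vectors. Expanding $w$ in this basis gives
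$$\min_{u\in U}|||w-u|||^2\le\hat L\lambda_{r+1}^{-1}\|w\|_A^2 .$$
Take $w=x-y$ and use strong convexity.

(b) Let $\tilde U$ be the preimage of $U$ in $\mathcal H$. The distance from $\Pi(v-v')$ to $U$ is then $|Q(v-v')|$. ∎

### 3.2. Sufficient decay

**Lemma 3.2.** Algorithm 1 has expected work $O(J\log(2J))$, and its output satisfies
$$\langle g,y-p\rangle\ge\tfrac12|g|^2 .\tag{3.2}$$

*Proof.* Since $\nabla H(p)=g+p-y$, squaring the stopping test gives (3.2).

The function $H$ is $1$-strongly convex with block constants $c_i$, and $\omega\ge1/(3J)$. Let $v^*$ be its minimizer, and put
$$\Phi=H(v)-H^*+\tfrac12|z-v^*|^2,\qquad\bar z=(1-\omega)z+\omega w .$$
The update of $v$ lowers $H(w)$ by at least $|\nabla_iH(w)|^2/(2c_i)$. This cancels the quadratic term from the update of $z$. Hence, conditionally on the past,
$$\mathbb E\Phi^+\le H(w)-H^*+\tfrac12|\bar z-v^*|^2-\omega\langle\nabla H(w),\bar z-v^*\rangle .$$
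We have $\omega(\bar z-v^*)=\omega(w-v^*)+(1-\omega)(w-v)$. So the last term, with its sign, is at most
$$\omega\big(H^*-H(w)-\tfrac12|w-v^*|^2\big)+(1-\omega)\big(H(v)-H(w)\big).$$
Also $|\bar z-v^*|^2\le(1-\omega)|z-v^*|^2+\omega|w-v^*|^2$. Adding these estimates gives $\mathbb E\Phi^+\le(1-\omega)\Phi$.

By (2.1), initially $\Phi\le\frac12(J^2+4)|y-v^*|^2$. By (2.2), after $k$ steps
$$\mathbb E|\nabla H(v)|^2\le(J^2+4)^2e^{-k/(3J)}|y-v^*|^2 .$$
Since $|v-v^*|\le|\nabla H(v)|$, the test succeeds whenever $|\nabla H(v)|\le\frac12|y-v^*|$. If $y=v^*$, the first test succeeds. Otherwise Markov's inequality shows that the $j$th test fails with probability at most $4(J^2+4)^2e^{-j/3}$. The expected number of tests is therefore $O(\log(2J))$, and each accounts for $2J$ units. ∎

The next lemma is the reason why $r$ and $\sqrt\kappa$ are added in the first factor of (1.1). The number of iterations of Algorithm 2 grows only by one when $\det G$ doubles.

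**Lemma 3.3.** The output of Algorithm 2 satisfies $h(v)-h^*\le\Delta/2$.

*Proof.* Suppose not. As $h(v)$ never increases, $h(v)-h^*>\Delta/2$ throughout. There are then fewer than $2/\tau=2\sqrt K$ descents.

Let $u$ minimize $h$. Consider a cut, with $y=(1-\tau)v+\tau z$. We have
$$\tau(z-u)=(y-p)+(1-\tau)(p-v)+\tau(p-u).$$
By (3.2) and convexity,
$$\begin{aligned}\tau\langle g,z-u\rangle&\ge\tfrac12|g|^2+h(p)-h(v)+\tau(h(v)-h^*)\\&>\tfrac12|g|^2+\tfrac14\tau\Delta\ \ge\ |g|\sqrt{\tau\Delta/2}.\end{aligned}$$
Thus $g\ne0$ and $\langle g,z-u\rangle\ge2\sigma|g|$. After $n$ cuts with normals $g_1,\dots,g_n$, it follows that
$$\Omega\supset u+Z,\qquad Z=\{\zeta:|\langle g_j,\zeta\rangle|\le2\sigma|g_j|\text{ for all }j\le n\}.$$

We bound $\nu(u+Z)$ from below. Let $v_0$ be the input point. Strong convexity gives $\frac12\|u-v_0\|_{G^{-1}}^2\le\Delta$, so
$$\tfrac12\|u-v_0\|_{\Sigma^{-1}}^2\le K\Delta/\sigma^2=8\sqrt K.$$
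Since $Z=-Z$, we may average the density of $\nu$ at $u+\zeta$ and $u-\zeta$. Using $\cosh\ge1$, we obtain
$$\nu(u+Z)\ge e^{-8\sqrt K}\,\mathcal N(0,\Sigma)(Z).$$
Next, $\Sigma\succeq\sigma^2I$ and $\det(\Sigma/\sigma^2)=2^m$. The density of $\mathcal N(0,\Sigma)$ is therefore at least $2^{-m/2}$ times that of $\mathcal N(0,\sigma^2I)$. Finally, $\mathcal N(0,\sigma^2I)(Z)\ge0.95^n$ by Šidák's inequality.

Applying Grünbaum's inequality at each cut, we conclude that
$$(1-1/e)^n\ge\nu(\Omega)\ge e^{-8\sqrt K}\,2^{-m/2}\,0.95^n .$$
As $\log\big(0.95/(1-1/e)\big)>0.4$, this gives $n\le20\sqrt K+m$. The total number of iterations is then at most $22\sqrt K+m$, a contradiction. ∎

**Lemma 3.4.** A proximal step for $(\phi,G)$ has expected work
$$O\big(J\log(2J)\,(\sqrt\kappa+m)\log(J\|G\|)\big),\tag{3.3}$$
and it satisfies $\|g^+\|_G\le\sqrt2\,\alpha$.

Suppose further that an orthogonal projector $T$ and a number $c\ge1$ satisfy
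$$\langle\nabla\phi(w)-\nabla\phi(w'),w-w'\rangle\ge c^{-1}|T(w-w')|^2\quad\text{for all }w,w'.$$
If the step stalls, then $|Td|^2\le12c$.

*Proof.* The work bound follows from Lemma 3.2.

Strong convexity of $h$ gives $h(v)-h^*\le\alpha^2/2$, so Lemma 3.3 applies to each call in turn. Put $s=v-v^+$ and $\xi=G\nabla h(v^+)=Gg^+-s$. By (2.2) and the chosen number of calls,
$$|\xi|^2\le2(J^2+2)\|G\|^2\,(h(v^+)-h^*)\le\alpha^2 .$$
Since $G\succeq64I$, we also have $\|\xi\|_{G^{-1}}\le\alpha/8$. With $\beta=\|g^+\|_G$, convexity and the Cauchy–Schwarz inequality give
$$0\le D:=\langle\nabla\phi(v)-g^+,s\rangle\le\alpha\beta-\beta^2+\tfrac18\alpha(\alpha+\beta).$$
The right side is negative if $\beta\ge\sqrt2\,\alpha$. This proves the bound on $\|g^+\|_G$.

If the step stalls, then $\alpha<2\beta$, and so $D\le\frac74\beta^2$. Since $d=(s+\xi)/\beta$ and $|Ts|^2\le cD$,
$$|Td|\le\sqrt{7c/4}+2\le\sqrt{12c}.\qquad∎$$

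### 3.3. Linear convergence for strongly convex functions

**Theorem 3.5.** Assume (LS) and $\kappa_0<\infty$. Run Algorithm 3 with any $\kappa\ge1$, and let $r$ be any integer with $\kappa_r\le\kappa$. Put
$$\bar m=4r\log\max\{1,\kappa_0/\kappa\},\qquad\Lambda=\log\big(2J(r+1)\kappa\kappa_0\big).$$
Almost surely, at most $\bar m$ steps stall, and for all $t$
$$f(x^t)-f^*\le J^2\kappa_0\,4^{\,2\bar m-t}\,\big(f(x^0)-f^*\big).\tag{3.4}$$
Each step has expected work $O(J\Lambda^2(\sqrt\kappa+\bar m))$. In particular, relative error $\epsilon\in(0,1)$ is reached with expected work
$$O\Big(J\Lambda^4\,\big(r+\sqrt\kappa\big)\big(r+\log\tfrac2\epsilon\big)\Big).$$
The implied constants are absolute.

*Proof.* Suppose that $m$ steps have stalled, with directions $d_1,\dots,d_m$. By induction, $G$ maps $\mathcal H$ into itself and every $d_j$ lies in $\mathcal H$. At each update $d^\top G^{-1}d=1$, so the determinant doubles. Hence
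$$2^m=\det(I+S),\qquad S=K^{-1}\sum_jd_jd_j^\top .$$
Apply Lemma 3.4 with (3.1), once for the pair $(r,\kappa)$ and once for $(0,\kappa_0)$. This gives
$$|Qd_j|^2\le12\kappa,\qquad|d_j|^2\le12\kappa_0 .$$

Put $\chi=\max\{1,\kappa_0/\kappa\}$. Take an orthonormal basis adapted to $X=\tilde U\oplus\operatorname{range}Q\oplus\ker\Pi$. On the three summands, the diagonal entries of $S$ sum to at most $3m\chi/16$, $3m/16$ and $0$, respectively. Use $1+S_{kk}\le\chi e^{S_{kk}/\chi}$ on $\tilde U$, and $1+S_{kk}\le e^{S_{kk}}$ elsewhere. Hadamard's inequality yields
$$2^m\le\prod_k(1+S_{kk})\le\chi^r e^{3m/8}.$$
Since $\log2-\frac38>\frac14$, we get $m\le\bar m$.

Let $\alpha_t$ be the norm of $\nabla F(v^t)$ in the metric in force at step $t$. A step that does not stall gives $\alpha_{t+1}\le\alpha_t/2$. A stalled step gives
$$\alpha_{t+1}^2=\|g^+\|_G^2+\langle d,g^+\rangle^2=2\|g^+\|_G^2\le4\alpha_t^2 .$$
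Thus $\alpha_t\le2^{2\bar m-t}\alpha_0$.

The function $F$ is constant along $\ker\Pi$ and $\kappa_0^{-1}$-strongly convex on $\mathcal H$. Since $G\succeq KI$, with equality at the start,
$$F(v^t)-f^*\le\frac{\kappa_0}2|\nabla F(v^t)|^2\le\frac{\kappa_0\alpha_t^2}{2K}\le\frac{\kappa_0}2\,4^{2\bar m-t}|\nabla F(0)|^2 .$$
Now (2.2) gives (3.4).

Finally, $\|G\|\le64\kappa+12\bar m\kappa_0$, so (3.3) gives the work per step. By (3.4), $O((r+1)\Lambda+\log(1/\epsilon))$ steps suffice. ∎

Together with Lemma 3.1(a), this proves (1.1).

### 3.4. Convergence for convex functions

We now allow $\kappa_0=\infty$.

**Theorem 3.6.** Assume (LS) and $\kappa_r\le\kappa$. Almost surely, Algorithm 4 uses at most $5r$ columns and returns a point $x$ with $f(x)-f^*\le\eta$. Its expected work is
$$O\big(J(r+1)\sqrt\kappa\;\Lambda_\eta^4\big),\qquad\Lambda_\eta=\log\big(2J(r+1)\kappa\rho^2/\eta\big).$$

*Proof.* *Number of columns.* By induction, the columns of $W$ and the gradients of $\phi$ lie in $\mathcal H$. Lemma 3.4 applies to $\phi$ with $(T,c)=(Q,\kappa)$ and with $(T,c)=(WW^\top,1)$. At a stall, the unit vector $\hat d=d/\sqrt K\in\mathcal H$ therefore satisfies
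$$|Q\hat d|^2\le\tfrac3{16},\qquad|WW^\top\hat d|^2\le\tfrac3{16}.$$
In particular, the new column $w$ is well defined. Let $P_U$ be the orthogonal projector onto $\tilde U$. Since $|(I-WW^\top)\hat d|\le1$,
$$|P_Uw|\ge|P_U\hat d|-|WW^\top\hat d|\ge\frac{\sqrt{13}-\sqrt3}4>\frac1{\sqrt5}.$$
The columns are orthonormal, so $\sum_j|P_Uw_j|^2\le r$. Hence $m\le5r$.

*Length of a round.* Let $u$ be a minimizer of $F$ with $|u|\le\rho$. By (2.1) and (2.2), $|\nabla F(0)|\le J^2\rho$. Therefore
$$|\nabla\phi(0)|\le\Gamma:=(J^2+2\sqrt m)\rho .$$
A step from $v$ that does not stall halves $|\nabla\phi|$. In the notation of Lemma 3.4, it moves by at most $K|g^+|+|\xi|\le K|\nabla\phi(v)|$. After $j$ such steps, $|\nabla\phi(v)|\le2^{-j}\Gamma$ and $|v|\le2K\Gamma$. In view of (2.3), a round has $O(\Lambda_\eta)$ proximal steps.

*Number of rounds.* After $n$ cuts with $\gamma\ne0$, Grünbaum's inequality gives
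$$\operatorname{vol}\Omega\le(4\rho)^m(1-1/e)^n .$$
The stopping test is thus met after $O((r+1)\Lambda_\eta)$ rounds. Each proximal step uses $G=KI$, so by (3.3) it costs $O(J\sqrt\kappa\,\Lambda_\eta^2)$ in expectation. This proves the work bound.

*Accuracy.* Let $\mathcal B$ be the ball of radius $\delta$ about $u$. Every $u'\in\mathcal B$ has $|u'|\le2\rho$ and, by (2.1), $F(u')\le f^*+\eta/2$.

Suppose that every recorded point has $F(v)>f^*+\eta$. At such a point $\nabla F(v)=\nabla\phi(v)+W\gamma$. For $u'\in\mathcal B$, convexity and (2.3) give
$$\frac\eta2<\langle\nabla F(v),v-u'\rangle\le\frac\eta2+\langle\gamma,a-W^\top u'\rangle-|\gamma|^2 .$$
So $\gamma\ne0$, and the cut retains $W^\top u'$. Appending a column also preserves the inclusion $W^\top\mathcal B\subset\Omega$, because $|u'|\le2\rho$.

Thus $\Omega$ always contains a ball of radius $\delta$, and hence a cube of side $\delta/\sqrt m$. The algorithm could then never stop, a contradiction. ∎

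If a bound $\bar\kappa_0\ge\kappa_0$ is known, take $\rho=\bar\kappa_0|\nabla F(0)|$ and $\eta=\epsilon|\nabla F(0)|^2/(2J^2)$. By (2.2), this gives relative error $\epsilon$, with $\rho^2/\eta=2J^2\bar\kappa_0^2/\epsilon$. This proves (1.2).

**Remark 3.7.** Every $\kappa\ge1$ is admissible in both theorems, because $\kappa_N=1$. To avoid choosing it, run copies with $\kappa=4^j$ for $j\ge0$. Give copy $j$ a share of the work proportional to $(j+1)^{-2}$, and keep the best point found. The work bounds then hold for all $r$ at once, with $\kappa=\kappa_r$ and an extra factor $O(\log^2(2\kappa_r))$.

### 3.5. Complexity

The table compares the work needed for relative error $\epsilon$. Constants and logarithms other than those displayed are omitted. Recall that $\kappa_r\le\max\{1,\kappa_AC_{A,r}\}$.

| Method | Objective | Work |
|---|---|---|
| RFASD [7] | strongly convex | $J\kappa_AC_A\log\frac1\epsilon$ |
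| Accelerated block descent [2, 17] | strongly convex | $J\sqrt{\kappa_0}\log\frac1\epsilon$ |
| Conjugate gradients preconditioned by $B$ [3] | quadratic, Hessian $A$ | $J\sqrt{\lambda_N/\lambda_{r+1}}\,(r+\log\frac1\epsilon)$ |
| Algorithm 3 | strongly convex | $J(r+\sqrt{\kappa_r})(r+\log\frac1\epsilon)$ |
| Algorithm 4 | convex | $J(r+1)\sqrt{\kappa_r}\,\operatorname{polylog}\frac1\epsilon$ |

Both new methods compute centroids. These do not access $f$. They reduce to integrals of dimension $O(\sqrt\kappa+m)$ in Algorithm 2 and at most $5r$ in Algorithm 4. Centroids can be approximated by sampling [4, 14], but we do not analyze that arithmetic cost.

## 4. Examples

### 4.1. Nonlinear energies on clustered graphs

Consider a graph with edge weights $w_e>0$ and weighted degrees $D_a>0$. Let
$$f(x)=\sum_{e=(a,b)}w_e\varphi_e(x_a-x_b)+\sum_aD_a\psi_a(x_a),\qquad0\le\varphi_e'',\psi_a''\le1,$$
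and assume that $f$ has a minimizer. Use the coordinate decomposition with $A_a=D_a$ and $L_a=2$.

Suppose that the vertices split into $r$ clusters, and that $\varphi_e''\ge\mu>0$ on the edges inside clusters. Suppose also that every cluster $\mathcal C$ satisfies the Poincaré inequality
$$\sum_{e=(a,b)\subset\mathcal C}w_e(x_a-x_b)^2\ge\lambda\min_c\sum_{a\in\mathcal C}D_a(x_a-c)^2 .$$
Taking for $U$ the vectors that are constant on each cluster gives $\kappa_r\le\max\{1,2/(\mu\lambda)\}$. Testing with the constant vector gives $\kappa_0\ge2/\sup_{a,t}\psi_a''(t)$, which may be arbitrarily large or infinite.

For fixed $r$, $\mu$ and $\lambda$, Algorithm 4 needs $\tilde O(N)$ units of work without being told the clusters. The accelerated bound is of order $N\sqrt{\kappa_0}$ per digit.

### 4.2. Nesterov's "worst" problem and lower bounds

A *span method* knows $x^0$, $\mathcal V_i$, $A_i$, $L_i$ and any prescribed bounds on the $\kappa_r$. It chooses its indices adaptively and may be randomized. Its query points and its output lie in $x^0$ plus the span of the corrections computed so far. Values of $f$ at such points are free.

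All methods in the table are span methods. For ours, let $S_i$ be the span of the corrections computed in $\mathcal V_i$. The space $S_1\times\dots\times S_J$ is invariant under block projections, $G^{\pm1}$ and $WW^\top$. The Gaussian mean in Algorithm 2 lies in $v_0+G\operatorname{span}\{g_j\}$. So all iterates stay in this space.

Nesterov's quadratic, which is also the test problem of [7], has $(r+1)\sqrt{\kappa_r}$ of the same order for all $r$ up to its dimension. We distribute its variables randomly among the subspaces.

**Theorem 4.1.** Fix $J\ge1$ and a span method. In each case below there is a strongly convex quadratic on a direct sum of $J$ subspaces, with $A_i=I$ and $L_i=1$, for which the conclusion holds with probability at least $3/4$.

(a) Let $\bar\kappa_0,\bar\kappa_1,\ldots\ge1$ be any numbers with $M=\min_r(r+1)\sqrt{\bar\kappa_r}\ge2$. The quadratic satisfies $\kappa_r\le\bar\kappa_r$ for all $r$. After at most $JM/64$ corrections, the relative error is at least $1/M$.

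(b) Let $\kappa\ge4$ and $k\ge1$. The quadratic satisfies $\kappa_0\le\kappa$. After $k$ corrections, the relative error is at least $\kappa^{-1}\exp(-6\lceil16k/J\rceil/\sqrt\kappa)$.

*Proof.* Give block $i$ the coordinates $x_{i,1},\dots,x_{i,n}$, and let $x^0=0$. Draw $\pi_1,\dots,\pi_n$ independently and uniformly from $\{1,\dots,J\}$. Write $t_j=x_{\pi_j,j}$, $t_0=1$ and $t_{n+1}=0$. For $0\le\theta<1$, put
$$f(x)=\frac{1-\theta}8\sum_{j=0}^n(t_j-t_{j+1})^2+\frac\theta2\sum_{j=1}^nt_j^2+\frac12\sum_j\sum_{i\ne\pi_j}x_{i,j}^2 .$$
The Hessian has the eigenvalues
$$\theta+(1-\theta)\sin^2\frac{j\pi}{2(n+1)},\qquad1\le j\le n,$$
and all its other eigenvalues equal one. So (LS) holds with $L_i=1$, and $|||\cdot|||$ is the Euclidean norm. Also $f(0)-f^*\le1/8$.

We define *hits* recursively: after $l$ hits, the next query with index $\pi_{l+1}$ is a hit. By induction, after $l$ hits all corrections are supported on $t_1,\dots,t_l$. Until the next hit, all answers depend only on $\pi_1,\dots,\pi_l$.

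Condition on these indices and on the randomness of the method. The sequence of indices tried until the next hit is then fixed, while $\pi_{l+1}$ is uniform. So the wait for that hit is at most $J/8$ with probability at most $1/8$.

Let $b\le n$. By Markov's inequality, with probability at least $3/4$, fewer than $b/2$ of the first $b$ waits are this short. On this event, $Jb/16$ corrections produce fewer than $b$ hits, and the output satisfies
$$t_j=0\quad\text{for all }j\ge b.\tag{4.1}$$
By averaging, some fixed choice of the $\pi_j$ has the same property.

(a) Take $\theta=0$, $b=\lfloor M/2\rfloor\ge M/4$ and $n=2b-1$. Since $\sin\frac{j\pi}{4b}\ge\frac j{2b}$ for $j\le2b$,
$$\kappa_r\le\max\{1,(2b)^2/(r+1)^2\}\le\bar\kappa_r .$$
The minimum of $f$ is $1/(16b)$. Under (4.1), the Cauchy–Schwarz inequality gives $f\ge1/(8b)$. The relative error is thus at least $1/(2b)\ge1/M$.

(b) Take $\theta=1/\kappa$ and $b=\lceil16k/J\rceil$. Put $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\vartheta\ge e^{-3/\sqrt\kappa}$. The minimizer has
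$$t_j^*=\frac{\vartheta^j-\vartheta^{2n+2-j}}{1-\vartheta^{2n+2}} .$$
Choose $n$ so large that $t_b^*\ge\vartheta^b/2$. Under (4.1), strong convexity gives $f-f^*\ge\vartheta^{2b}/(8\kappa)$, and the claim follows. ∎

By part (a), the best choice of $r$ in Theorem 3.6 is optimal up to logarithms for every sequence $(\bar\kappa_r)$.

Next consider the class with $\kappa_r\le\kappa$ and $\kappa_0\le(r+1)^2\kappa$, where $\kappa\ge4$. For $\epsilon<\min\{\kappa^{-2},((r+1)\sqrt\kappa)^{-1}\}$, parts (a) and (b) together give the lower bound
$$\Omega\big(J\sqrt\kappa\,(r+\log\tfrac1\epsilon)\big).$$
When $r\le\sqrt\kappa$, Theorem 3.5 matches it up to the factor $\Lambda^4$, which does not depend on $\epsilon$.

## 5. Conclusions and Future Work

A space decomposition need not be stable in every direction to support fast randomized descent on a nonlinear convex problem. The unstable modes can be found during the iteration, and their degree of instability affects the work only through logarithms.

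The results bound evaluations, including values of $f$, and we have not tested the methods numerically. When $r=0$ is the best choice, accelerated block descent is faster by logarithmic factors. The lower bounds apply to span methods that are not given $A$. For $r>\sqrt{\kappa_r}$ and very high accuracy, they do not determine the optimal work. It would also be useful to replace the centroid computations by a cheaper coarse solver with the same guarantees.
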